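# EXACT CONDITIONS FOR THE UNIVERSAL CONSISTENCY OF LOCAL POLYNOMIAL KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_2$ error of local polynomial kernel estimates under arbitrary distributions with square integrable response. For the estimates with bounded coefficients introduced by Kohler (2002), we replace his sufficient conditions by necessary and sufficient ones, which are the same for weak and for strong consistency. We then show that no truncation is needed. With a ridge penalty on the nonconstant coefficients, the estimate of any degree is weakly and strongly universally consistent for every bandwidth sequence with $h_n\to0$ and $nh_n^d\to\infty$. Weak consistency holds exactly when the ridge parameter stays bounded away from zero. For strong consistency a parameter of order $\log\log(1/h_n)$ suffices, and in general this order cannot be lowered.

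*Key words and phrases:* Local polynomial kernel estimates, ridge regression, necessary and sufficient conditions, universal consistency.

## 1. Introduction

### 1.1 *Nonparametric regression function estimation*

We observe the first $n$ terms of a sequence $(X_1,Y_1),(X_2,Y_2),\dots$ of independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Throughout, $\mathbf EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y\mid X=x\}$. An estimate $m_n$ of $m$ is judged by its $L_2$ error
$$\|m_n-m\|_\mu^2=\int|m_n(x)-m(x)|^2\mu(dx),$$
the amount by which its mean squared prediction error exceeds that of $m$.

### 1.2 *Universal consistency*

Weak consistency means that the $L_2$ error tends to zero in mean, and strong consistency that it does so almost surely. Either property is **universal** if it holds for every law of $(X,Y)$.

For nearest neighbor estimates, weak universal consistency is due to Stone (1977) and strong universal consistency to Devroye *et al.* (1994). For kernel estimates the weak property was proved by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Walk (2002, 2005) and Hansmann *et al.* (2019) obtained the strong property for particular classes of kernels and bandwidth sequences. Hable (2013) treats localized regularized kernel methods, and Györfi *et al.* (2002) give a general account.

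### 1.3 *Local polynomial kernel estimates*

Let $\mathcal F_M$ be the space of polynomials on $\mathbb R^d$ of degree at most $M$ in each coordinate. Given a kernel $K$, a bandwidth $h$ and a point $x$, put
$$K_i=K\Big(\frac{x-X_i}{h}\Big),\qquad \mathrm{RSS}_x(p)=\sum_{i=1}^nK_i\,|Y_i-p(X_i)|^2 .$$
The classical estimate minimizes $\mathrm{RSS}_x$ over $\mathcal F_M$ and evaluates the minimizer at $x$. Its expected error can be infinite even for a uniform design, so it has to be modified. Stone (1977) obtained weak universal consistency by trimming local linear weights.

The closest earlier result is that of Kohler (2002). Let $\mathcal F_M(\beta_n)$ consist of the members of $\mathcal F_M$ with all coefficients in $[-\beta_n,\beta_n]$. With $h=h_n$, he takes any $\hat p_x\in\mathcal F_M(\beta_n)$ such that
$$\mathrm{RSS}_x(\hat p_x)\le\inf_{p\in\mathcal F_M(\beta_n)}\mathrm{RSS}_x(p)+h_n^d \tag{1.1}$$
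(in his normalization the tolerance is $1/n$), and defines
$$m_n(x)=\hat p_x(x),\qquad \bar m_n(x)=m_n(x)I_{[-A_n,A_n]^d}(x).$$
We call each measurable choice of $\hat p_x$ a *version*. His Theorem 2.1 gives weak and strong consistency of $m_n$ for bounded $X$ if
$$\beta_n\to\infty,\qquad h_n\beta_n^2\to0,\qquad \frac{nh_n^d}{\beta_n^2\log n}\to\infty. \tag{1.2}$$
His Theorem 2.2 asserts weak and strong universal consistency of $\bar m_n$ if
$$A_n\to\infty,\quad\beta_n\to\infty,\quad h_n\beta_n^2A_n^{2Md}\to0,\quad \frac{nh_n^d}{A_n^d\beta_n^2\log n}\to\infty. \tag{1.3}$$
We know of no later weakening of these conditions for $M\ge1$.

In practice local polynomials are often stabilized by ridging, as proposed by Seifert and Gasser (1996); see also Cheng *et al.* (1997) and Deng *et al.* (2001). Let $\psi(u)$ be the vector of the nonconstant monomials in $\mathcal F_M$. Each $p\in\mathcal F_M$ can be written uniquely as $p(u)=p(x)+a(p)^T\psi((u-x)/h)$. If $\lambda>0$ and $\sum_iK_i>0$, then
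$$\mathrm{RSS}_x(p)+\lambda\|a(p)\|^2 \tag{1.4}$$
has a unique minimizer $\tilde p_x\in\mathcal F_M$, and we set $\tilde m_{n,h,\lambda}(x)=\tilde p_x(x)$. If $\sum_iK_i=0$ the estimate is zero. We abbreviate $\tilde m_n=\tilde m_{n,h_n,\lambda_n}$. This estimate is linear in the responses.

### 1.4 *Main results*

We find exactly the parameters for which all versions of $m_n$, or of $\bar m_n$, are consistent. In (1.2) the logarithm disappears and $h_n\beta_n^2\to0$ becomes $h_n\to0$. The same happens in (1.3), where the power of $A_n$ in the last condition also has to be corrected.

For $\tilde m_n$ we prove weak and strong universal consistency under the minimal bandwidth conditions, with no bound on the coefficients and no cube. We also determine how small the ridge parameter may be, and the answer differs for weak and strong consistency. Finally we show that the penalty preserves the optimal rates of convergence, for every bounded design.

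### 1.5 *Main idea in the proof*

A least squares fit controls a polynomial at the data points, whereas we need its value at $x$. Kohler passes from one to the other by a Lipschitz bound, which causes the condition $h_n\beta_n^2\to0$. We use instead the reciprocal Christoffel function of $\mu$ on a small cube. Its $\mu$-integral is at most $\dim\mathcal F_M$, however singular $\mu$ is. This function is a familiar tool in least squares approximation (Cohen *et al.* (2013)).

It remains to compare the empirical and true Gram matrices on each cube. We do this for all sample sizes at once by a martingale bound, an elementary relative of the inequality of Tropp (2011). This avoids a union bound over $n$ and the resulting logarithm.

The approximation of $m$ and the truncation of $Y$ in the proofs follow Kohler (2002). Lemma 3.3 uses a self-normalized noise bound over balls; for local averages compare Bettinger *et al.* (2026). Lemma 3.4 combines Stone's cones and the covering argument of Devroye and Wagner with truncation and variance bounds in the manner of Walk (2005) and Hansmann *et al.* (2019).

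### 1.6 *Notation*

$S(x,t)$ is the closed Euclidean ball of radius $t\ge0$ around $x$, $I$ denotes an indicator, and $T_Ly=\max(-L,\min(y,L))$. We put $D=(M+1)^d$, $W_i=K_i/\sum_{l\le n}K_l$ and $0/0=0$. $\mathbf E^X$ is conditional expectation given all the $X_i$. The letter $c$ stands for positive constants that depend only on $d$, $M$ and $K$ and may change from line to line.

### 1.7 *Outline*

Section 2 contains the theorems and Section 3 their proofs. The appendix collects the standard results that we use.

## 2. Main results

We use the same kernels as Kohler (2002): $K(u)=\tilde K(\|u\|^2)$, where $\tilde K$ is nonincreasing and left-continuous, and
$$bI_{[0,r^2]}\le\tilde K\le BI_{[0,R^2]}\qquad(0<b\le B<\infty,\ 0<r\le R<\infty).$$

**THEOREM 2.1.** *Let $M\ge0$ and $\beta_n,h_n>0$. The following are equivalent.*

(i) *Every version of $m_n$ is weakly consistent whenever $X$ is bounded.*

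(ii) *Every version of $m_n$ is strongly consistent whenever $X$ is bounded.*

(iii) $\beta_n\to\infty$, $h_n\to0$ *and* $nh_n^d/\beta_n^2\to\infty$.

**THEOREM 2.2.** *Let $M\ge0$, $\beta_n,h_n>0$ and $A_n\ge1$. The following are equivalent.*

(i) *Every version of $\bar m_n$ is weakly universally consistent.*

(ii) *Every version of $\bar m_n$ is strongly universally consistent.*

(iii) $A_n\to\infty$, $\beta_n\to\infty$, $h_n\to0$ *and* $nh_n^d/\big(\beta_n^2A_n^{(2M+1)d}\big)\to\infty$.

The ridge estimate needs neither $\beta_n$ nor $A_n$.

**THEOREM 2.3.** *Let $M\ge1$ and $h_n,\lambda_n>0$.*

a) *The estimate $\tilde m_n$ is weakly universally consistent if and only if*
$$h_n\to0,\qquad nh_n^d\to\infty,\qquad\liminf_{n\to\infty}\lambda_n>0 .$$

b) *Let $h_n\le h_n'\to0$, $nh_n^d\to\infty$ and $\alpha>0$. For every law of $(X,Y)$, with probability one,*
$$\sup\Big\{\|\tilde m_{n,h,\lambda}-m\|_\mu^2:\ h_n\le h\le h_n',\ \lambda\ge\alpha\log\log(1/h)\Big\}\to0 .$$
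*In particular, $\tilde m_n$ is strongly universally consistent if $h_n\to0$, $nh_n^d\to\infty$ and $\liminf\lambda_n/\log\log(1/h_n)>0$.*

The iterated logarithm has the right order, even for the most common bandwidths.

**THEOREM 2.4.** *Let $d\ge2$, $M\ge1$, $K=I_{S(0,1)}$ and $h_n=n^{-\gamma}$ with $0<\gamma<1/d$. Let $\lambda_n>0$ be nondecreasing. Then $\tilde m_n$ is strongly universally consistent if and only if*
$$\liminf_{n\to\infty}\frac{\lambda_n}{\log\log n}>0 .$$
*If this fails, there is a law with bounded $X$ and $Y=m(X)$ for which $\limsup\|\tilde m_n-m\|_\mu=\infty$ a.s.*

The penalty does not remove the benefit of a higher degree.

**THEOREM 2.5.** *Let $M\ge1$, $0<s\le M+1$ and $k=\lceil s\rceil-1$. Suppose that $X\in[0,1]^d$ and $\mathbf{Var}(Y\mid X)\le\sigma^2$ a.s. Suppose that the partial derivatives of $m$ of orders $0,\dots,k$ are bounded by $C$ on $\mathbb R^d$, and that those of order $k$ are Hölder continuous with exponent $s-k$ and constant $C$. Then for $n\ge2$, $h\le\min(1,1/r)$ and $1\le\lambda\le h^{-2}$,*
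$$\mathbf E\|\tilde m_{n,h,\lambda}-m\|_\mu^2\le c\Big(C^2h^{2s}+\frac{\sigma^2+C^2}{nh^d}\Big).$$

*Remark 1.* The choice $\lambda_n=h_n^{-2}$ leaves the bandwidth as the only parameter. For $d=M=1$ it adds the squared slope to $\mathrm{RSS}_x$. The resulting estimate is weakly and strongly universally consistent if and only if $h_n\to0$ and $nh_n^d\to\infty$. For $h_n\asymp n^{-1/(2s+d)}$ it attains the optimal rate $n^{-2s/(2s+d)}$ of Stone (1982), even if $X$ has no density. For global least squares estimates such rates are known (Györfi *et al.* (2002), Chapter 19).

*Remark 2.* By Theorem 2.3 b), strong consistency persists under any data-dependent choice of $(h,\lambda)$ in the stated range.

*Remark 3.* For $M\ge1$, the choice $A_n=\beta_n=\log n$, $nh_n^d=(\log n)^{d+4}$ satisfies (1.3) but violates (iii) of Theorem 2.2. Hence Theorem 2.2 of Kohler (2002) does not hold for all versions. The seventh step of its proof uses a bound of order $\beta_n^2$ for squared residuals that can be of order $\beta_n^2A_n^{2Md}$. The statement is correct for exact minimizers that vanish when $\sum_iK_i=0$; see Remark 5.

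*Remark 4.* In the setting of Theorem 2.4, a constant ridge parameter gives an estimate that is weakly but not strongly universally consistent. We do not determine the smallest ridge parameter for strong consistency when $d=1$ or when $K$ is continuous.

## 3. Proofs

For $j\in\mathbb Z$ let $\mathcal Q_j$ be the partition of $\mathbb R^d$ into the cubes $2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$. Let $j(h)$ be the least integer $j$ with $\sqrt d\,2^{-j}\le rh$. Put $\kappa=\lceil2\sqrt dR/r\rceil$ and $c_0=(2\kappa+1)^d$. Let $Q^*$ be the half-open cube concentric with $Q$ whose side is $2\kappa+1$ times as long. Then
$$Q\subseteq S(x,rh)\subseteq S(x,Rh)\subseteq Q^*\qquad(x\in Q\in\mathcal Q_{j(h)}). \tag{3.1}$$
In particular $K_i\ge bI_Q(X_i)$. Every point lies in $c_0$ of the sets $Q^*$, $Q\in\mathcal Q_j$. Moreover $\mathcal Q_j$ splits into $c_0$ classes, within each of which the $Q^*$ are disjoint. We call $S(x,Rh)$ the *window* at $x$.

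A *mark* is an integrable variable $Z=\varphi(X,Y)\ge0$. We write $Z_i=\varphi(X_i,Y_i)$ and
$$Z[S]=\sum_{i\le n}Z_iI_S(X_i),\qquad N[S]=N_n[S]=\sum_{i\le n}I_S(X_i).$$

For $f\in\mathcal F_M$ and $Q=v+2^{-j}[0,1)^d$, let $|f|_Q^2$ be $D$ times the sum of the squared coefficients of $u\mapsto f(v+2^{-j}u)$. This defines a Euclidean norm. By the Cauchy–Schwarz inequality and equivalence of norms,
$$\sup_Q|f|\le|f|_Q\le c\sup_Q|f|. \tag{3.2}$$
Define
$$G_n(Q)=\sup_{f\in\mathcal F_M,\ |f|_Q\le1}\Big\{\frac n2\int_Qf^2d\mu-\sum_{i\le n}f(X_i)^2I_Q(X_i)\Big\}\ge0 .$$

**LEMMA 3.1.** a) *For any family $\mathcal C$ of $k$ disjoint dyadic cubes and any $t>0$,*
$$\mathbf P\Big\{\sup_n\sum_{Q\in\mathcal C}G_n(Q)>t\Big\}\le(2D^2+1)^ke^{-t/(2D^2)} .$$

b) *There are nonrandom functions $\chi_Q\ge0$ with $\int_Q\chi_Q\,d\mu\le D$ such that, for $x\in Q$ outside a fixed $\mu$-null set, all $n$ and all $f\in\mathcal F_M$,*
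$$f(x)^2\le\frac{2\chi_Q(x)}n\Big(\sum_{i\le n}f(X_i)^2I_Q(X_i)+G_n(Q)|f|_Q^2\Big). \tag{3.3}$$

PROOF. Choose a basis $f_1,\dots,f_D$ that is orthonormal for $|\cdot|_Q$ and diagonalizes the form $\int_Qf^2d\mu$. Put $s_a=\int_Qf_a^2d\mu$ and $\chi_Q=\sum_{a:s_a>0}f_a^2/s_a$. The $f_a$ with $s_a=0$ vanish $\mu$-a.e. on $Q$. Where they all vanish, the Cauchy–Schwarz inequality gives $f(x)^2\le\chi_Q(x)\int_Qf^2d\mu$. This proves b).

For a), let $\Xi_Q$ consist of the pair $(0,0)$ and the pairs $(\pm f_af_{a'}I_Q,\sqrt{s_as_{a'}})$. By (3.2), each $(\xi,v)\in\Xi_Q$ satisfies $|\xi|\le1$ and $\mathbf E\xi(X)^2\le v$. Put $\eta=1/(2D)$ and
$$R_n(\xi,v)=\sum_{i\le n}\big(\xi(X_i)-\mathbf E\xi(X)-\eta v\big).$$
If $f=\sum t_af_a$ with $\sum t_a^2\le1$, then
$$
\begin{aligned}
n\int_Qf^2d\mu-\sum_{i\le n}f(X_i)^2I_Q(X_i)&\le\sum_{a,a'}|t_at_{a'}|\Big(\eta n\sqrt{s_as_{a'}}+\max_{\Xi_Q}R_n\Big)\\
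&\le\frac n2\int_Qf^2d\mu+D\max_{\Xi_Q}R_n .
\end{aligned}
$$
Thus $G_n(Q)\le D\max_{\Xi_Q}R_n$. Since $R_n$ is additive, $\sum_{\mathcal C}G_n(Q)$ is at most $D$ times the maximum of $R_n(\xi,v)$ over all sums $(\xi,v)$ of one pair from each $\Xi_Q$. There are at most $(2D^2+1)^k$ such sums.

The cubes are disjoint, so each sum again satisfies $|\xi|\le1$ and $\mathbf E\xi(X)^2\le v$. From $e^u\le1+u+u^2$ for $|u|\le1$ we get $\mathbf Ee^{\eta(\xi(X)-\mathbf E\xi(X))}\le e^{\eta^2v}$. So $e^{\eta R_n(\xi,v)}$ is a supermartingale starting at one, and Lemma A.1 gives $\mathbf P\{\sup_nR_n(\xi,v)>t/D\}\le e^{-\eta t/D}$. A union bound finishes the proof. □

We record three consequences. For $j,l\ge0$ let $\mathcal C_{j,l}$ consist of the $2^{(j+l+1)d}$ cubes of $\mathcal Q_j$ in $[-2^l,2^l)^d$, and put $H_{j,l}=\sup_n\sum_{Q\in\mathcal C_{j,l}}G_n(Q)$. Part a) and the Borel–Cantelli lemma give
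$$\mathbf EH_{j,l}\le c2^{(j+l)d},\qquad\text{and a.s. }H_{j,l}\le c2^{(j+l)d}\text{ for all but finitely many }(j,l). \tag{3.4}$$

Next, let $U_{n,j}$ be the union of the cubes $Q\in\mathcal Q_j$ with $N[Q]\le n\mu(Q)/4$. For such a cube the constant $f=D^{-1/2}$ shows that $G_n(Q)\ge n\mu(Q)/(4D)$. Therefore
$$\mu(U_{n,j})\le\frac{4D}nH_{j,l}+\mu\big(\mathbb R^d\setminus[-2^l,2^l)^d\big). \tag{3.5}$$

Finally, let $\Gamma'(Q)$ and $\Gamma''(Q)$ be $\sup_nG_n(Q)$ computed from $X_1,X_3,\dots$ and from $X_2,X_4,\dots$, respectively. Put $\Gamma=\min(\Gamma',\Gamma'')$. For $n\ge2$ each subsequence contains at least $n/3$ of the first $n$ observations. Applying (3.3) to each gives
$$f(x)^2\le\frac{6\chi_Q(x)}n\Big(\sum_{i\le n}f(X_i)^2I_Q(X_i)+\Gamma(Q)|f|_Q^2\Big). \tag{3.6}$$
For $Q\in\mathcal Q_j$ with $j\ge1$, put $\Gamma_+(Q)=(\Gamma(Q)-4D^2\log j)_+$.

**LEMMA 3.2.** *Let $Z$ be a mark.*

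a) $\mathbf E\Gamma(Q)\le c$ *and* $\mathbf E\frac1n\sum_{Q\in\mathcal Q_j}\Gamma(Q)Z[Q^*]\le c\,\mathbf EZ$.

b) *With probability one,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}\frac1n\sum_{j\ge J}\sum_{Q\in\mathcal Q_j}\Gamma_+(Q)Z[Q^*]=0 .$$

PROOF. Split $Z[Q^*]$ into its terms with even and odd index. For the even terms use $\Gamma\le\Gamma'$, which is independent of them. The odd terms are treated in the same way with $\Gamma''$. Lemma 3.1 a) with $k=1$ gives $\mathbf E\Gamma'(Q)\le c$, and a) follows.

The same bound gives $\mathbf E(\Gamma'(Q)-4D^2\log j)_+\le c/j^2$. Hence
$$\Phi_J(z)=\sum_{j\ge J}\sum_{Q\in\mathcal Q_j}(\Gamma'(Q)-4D^2\log j)_+I_{Q^*}(z)$$
satisfies $\mathbf E\Phi_J(z)\le c/J$ for every $z$. Let $\nu(S)=\mathbf E\{ZI_S(X)\}$. The integrals $\int\Phi_Jd\nu$ have mean at most $c\,\mathbf EZ/J$, so a.s. they are finite and decrease to zero. By the strong law, applied conditionally on the odd observations,
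$$\frac1n\sum_{i\le n,\ i\text{ even}}Z_i\Phi_J(X_i)\to\frac12\int\Phi_Jd\nu\quad\text{a.s.}$$
This proves b). □

For $v\in\mathbb R^n$ define
$$\Pi_x(v)=\sup_{f\in\mathcal F_M}\frac{\big(\sum_iK_iv_if(X_i)\big)^2}{\sum_iK_if(X_i)^2}.$$
This is the squared length of the orthogonal projection of $(\sqrt{K_i}\,v_i)_{i\le n}$ onto a space of dimension at most $D$. So $\sqrt{\Pi_x}$ is a seminorm and $\Pi_x(v)\le\sum_iK_iv_i^2$.

**LEMMA 3.3.** *Let $L>0$ and $\varepsilon_i=T_LY_i-\mathbf E\{T_LY_i\mid X_i\}$. There are random variables $0\le V_n(Q)\le4L^2N[Q^*]$ such that $\Pi_x(\varepsilon)\le BV_n(Q)$ for all $h>0$ and all $x\in Q\in\mathcal Q_{j(h)}$. If $j_n\ge0$ and $2^{j_nd}/n\to0$, then*
$$\max_{0\le j\le j_n}\frac1n\sum_{Q\in\mathcal Q_j}V_n(Q)\to0\ \text{ a.s.},\qquad\mathbf E\frac1n\sum_{Q\in\mathcal Q_{j_n}}(1+\Gamma(Q))V_n(Q)\to0 .$$

PROOF. Let $V_n(Q)$ be the supremum of
$$\Big(\sum_{i\le n}\varepsilon_if(X_i)I_S(X_i)\Big)^2\Big/\sum_{i\le n}f(X_i)^2I_S(X_i)$$
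over $f\in\mathcal F_M$ and closed balls $S\subseteq Q^*$. Since $|\varepsilon_i|\le2L$, we have $V_n(Q)\le4L^2N[Q^*]$. For $t>0$ the set $\{u:K((x-u)/h)\ge t\}$ is empty or a closed ball in $Q^*$. Writing $K_i=\int_0^BI_{\{K_i\ge t\}}dt$, we obtain
$$\Big|\sum_iK_i\varepsilon_if(X_i)\Big|\le\int_0^B\Big(V_n(Q)\sum_iI_{\{K_i\ge t\}}f(X_i)^2\Big)^{1/2}dt\le\Big(BV_n(Q)\sum_iK_if(X_i)^2\Big)^{1/2}.$$
Thus $\Pi_x(\varepsilon)\le BV_n(Q)$.

By Lemma A.3, $V_n(Q)$ is the maximum of $\|P\varepsilon\|^2$ over at most $(1+N[Q^*])^{d+1}$ orthogonal projections $P$. These have rank at most $D$ and are determined by the $X_i$. With an independent standard normal vector $\Theta$, Lemma A.2 gives
$$\mathbf E^Xe^{\|P\varepsilon\|^2/(4L^2)}=\mathbf E^Xe^{\langle P\Theta,\varepsilon\rangle/(\sqrt2L)}\le\mathbf E^Xe^{\|P\Theta\|^2/4}\le2^{D/2}.$$
As $V_n(Q)=0$ when $N[Q^*]=0$, it follows with $c_1=D+d+1$ that
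$$\mathbf E^Xe^{V_n(Q)/(4L^2)}\le(1+N[Q^*])^{c_1}. \tag{3.7}$$
Variables $V_n(Q)$ with disjoint $Q^*$ are conditionally independent. Hölder's inequality over the $c_0$ classes, followed by Markov's inequality, yields
$$\mathbf P\Big\{\sum_{Q\in\mathcal Q_j}V_n(Q)>4L^2c_1\sum_{Q\in\mathcal Q_j}\log(1+N[Q^*])+\sqrt n\Big\}\le e^{-\sqrt n/(4c_0L^2)}.$$
These bounds are summable over $n$ and $0\le j\le j_n$.

Let $0<\delta<1\le T$, and let $Z^\circ=\delta+I_{\{X\notin[-T,T]^d\}}$. From $\log(1+N)\le\min\{N,\ \delta N+\log(1/\delta)\}$ we get
$$\log(1+N[Q^*])\le Z^\circ[Q^*]+\log(1/\delta)\,I_{\{Q^*\cap[-T,T]^d\ne\emptyset\}}. \tag{3.8}$$
The indicator is one for at most $cT^d2^{jd}$ cubes. By the Borel–Cantelli lemma and the strong law, the maximum in the assertion has upper limit at most $cL^2\mathbf EZ^\circ$ a.s.

By (3.7) and Jensen's inequality, $\mathbf E^XV_n(Q)\le4L^2c_1\log(1+N[Q^*])$. So (3.8) and Lemma 3.2 a) bound the upper limit of the expectation in the same way. Now let $\delta\to0$ and $T\to\infty$. □

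The last lemma handles the unpenalized intercept.

**LEMMA 3.4.** *For every mark $Z$ and all $n$ and $h$ we have $\mathbf E\int\sum_iW_iZ_i\,d\mu\le c\,\mathbf EZ$. Moreover,*
$$\limsup_{n\to\infty}\ \sup_{h>0}\int\sum_{i\le n}W_iZ_i\,d\mu\le c\,\mathbf EZ\quad\text{a.s.}$$

PROOF. *First step: a bound that does not involve $h$.* Let $k$ be the power of two with $k\le n<2k$. For $a=1,\dots,k$ put
$$I_a(x,z)=I_{\{k\mu(S(x,\|x-z\|))\le a\}}.$$
Concentric balls are nested, so $\int I_a(x,z)\mu(dz)\le a/k$. By Lemma A.4, $\int I_a(x,z)\mu(dx)\le ca/k$.

Let $S_a(x)$ be the smallest closed ball around $x$ with $k\mu(S_a(x))\ge a-1$, and let $E_a=\{x:k\mu(S_a(x))\le a\}$. If $x\in E_a$ and $z\in S_a(x)$, then $I_a(x,z)=1$. Define
$$F_a=\int_{E_a}I_{\{N_k[S_a(x)]<a/2\}}\sum_{i\le2k}Z_iI_a(x,X_i)\,\mu(dx).$$
We claim that for all $h$
$$\int\sum_{i\le n}W_iZ_i\,d\mu\le\frac ck\sum_{i\le2k}Z_i+\sum_{a=1}^kF_a. \tag{3.9}$$

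Fix $x$ in the support of $\mu$ and $i$ with $K_i>0$. Let $S=S(x,\max\{rh,\|x-X_i\|\})$. Every $X_l\in S$ has $K_l\ge\min(b,K_i)\ge(b/B)K_i$. If $N_k[S]\ge k\mu(S)/2$, it follows that
$$W_i\le\frac{2B}{bk}\cdot\frac{I_{S(X_i,Rh)}(x)}{\mu(S(x,rh))}.$$
By (3.1), $S(X_i,Rh)$ is covered by $c_0$ cubes of $\mathcal Q_{j(h)}$, and $1/\mu(S(x,rh))$ has integral at most one over each. This gives the first term of (3.9).

If instead $N_k[S]<k\mu(S)/2$, take $a=\lceil k\mu(S)\rceil$. Then $S_a(x)\subseteq S$, so $x\in E_a$ and $N_k[S_a(x)]<a/2$. Also $I_a(x,X_i)=1$. Since $W_i\le1$, this case is covered by the second term.

*Second step: moments of $F_a$.* For $x\in E_a$ put
$$J_a(x)=I_{\{N_k[S_a(x)]<a/2+1\}},\qquad C_a(x)=\sum_{l\le2k}I_a(x,X_l).$$
The binomial variable $N_k[S_a(x)]$ has mean at least $a-1$, so
$$\mathbf P\{N_k[S_a(x)]<a/2+2\}\le e^{a/2+2-(1-1/e)(a-1)}\le ce^{-a/8}.$$
The binomial variable $C_a(x)$ has mean at most $2a$, so $\mathbf E(1+C_a(x))^4\le ca^4$. Deleting observation $i$ changes each count by at most one. The Cauchy–Schwarz inequality therefore gives $\mathbf E\{J_a(x)C_a(x)^2\mid X_i,Y_i\}\le ca^2e^{-a/16}$. Consequently
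$$\mathbf E\int_{E_a}J_a(x)C_a(x)^2\sum_{i\le2k}Z_iI_a(x,X_i)\,\mu(dx)\le ca^3e^{-a/16}\,\mathbf EZ. \tag{3.10}$$
The integral dominates $F_a$, so $\mathbf E\sum_aF_a\le c\,\mathbf EZ$. With (3.9) this proves the first assertion.

Now suppose that $Z$ is bounded, and let $F_a^{(l)}$ be $F_a$ with observation $l$ deleted from the count and from the sum. The two integrands agree where $I_a(x,X_l)=0$. Both lie between $0$ and $J_a(x)\sum_iZ_iI_a(x,X_i)$. Two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\sum_{l\le2k}(F_a-F_a^{(l)})^2&\le\frac{ca}k\int_{E_a}J_aC_a\Big(\sum_iZ_iI_a(x,X_i)\Big)^2\mu(dx)\\
&\le\frac{ca}k\int_{E_a}J_aC_a^2\sum_iZ_i^2I_a(x,X_i)\,\mu(dx).
\end{aligned}
$$
By Lemma A.5 and (3.10) for the mark $Z^2$, we get $\mathbf{Var}F_a\le ca^4e^{-a/16}\mathbf EZ^2/k$. Adding standard deviations gives $\mathbf{Var}\sum_aF_a\le c\,\mathbf EZ^2/k$.

*Third step: truncation.* For a general mark, $Z_i/i\to0$ a.s. Hence a.s., for all large $k$, replacing $Z$ by $\min(Z,k)$ changes none of the $F_a$. Furthermore
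$$\sum_{k=1,2,4,\dots}\frac{\mathbf E\min(Z,k)^2}{k}\le4\,\mathbf EZ .$$
Chebyshev's inequality and the Borel–Cantelli lemma now give $\limsup_k\sum_aF_a\le c\,\mathbf EZ$ a.s. The second assertion follows from (3.9) and the strong law. □

The consistency proofs share the following approximation. Fix $\tau>0$. Choose $L$, and then a bounded uniformly continuous function $g$, such that
$$\zeta=Y-T_LY+\mathbf E\{T_LY\mid X\}-g(X)$$
satisfies $\mathbf E\zeta^2\le\tau$. Since $\mathbf E\{\zeta\mid X\}=m(X)-g(X)$, we have $\|m-g\|_\mu^2\le\tau$. From now on $Z=\zeta^2+\tau$, so that $\mathbf EZ\le2\tau$.

Let $h$ be so small that $|g(u)-g(x)|^2\le\tau$ whenever $\|u-x\|\le Rh$. Write $Y-g(x)$ for the vector with entries $Y_i-g(x)=\varepsilon_i+\zeta_i+(g(X_i)-g(x))$. Then for $x\in Q\in\mathcal Q_{j(h)}$,
$$\Pi_x(Y-g(x))\le3\Pi_x(\varepsilon)+3\sum_iK_iZ_i\le3B\big(V_n(Q)+Z[Q^*]\big). \tag{3.11}$$

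PROOF OF THEOREMS 2.1 AND 2.2. *First step: sufficiency of* (iii). For Theorem 2.1 take a constant $A_n=A\ge1$ with $X\in[-A,A]^d$ a.s. Put $\rho_n=\beta_nA_n^{Md}$. In both theorems (iii) gives
$$\frac{\rho_n^2A_n^d}{nh_n^d}\to0, \tag{3.12}$$
and in particular $nh_n^d\to\infty$ and $A_n^d/n\to0$.

Let $n$ be large, so that $\beta_n\ge\sup|g|$, $j=j(h_n)\ge0$ and (3.11) holds. Choose $l$ with $A_n<2^l\le2A_n$. For $x\in Q\in\mathcal C_{j,l}$ put $q=\hat p_x-g(x)$. Comparison with the constant $g(x)$ in (1.1) gives
$$\sum_iK_iq(X_i)^2\le2\sum_iK_i(Y_i-g(x))q(X_i)+h_n^d\le\frac12\sum_iK_iq(X_i)^2+2\Pi_x(Y-g(x))+h_n^d .$$
Thus $\sum_iK_iq(X_i)^2\le4\Pi_x(Y-g(x))+2h_n^d$. By (3.2), $|q|_Q\le c\rho_n$. Insert these bounds and (3.11) into (3.3), integrate over $Q$, and sum over $\mathcal C_{j,l}$:
$$\int_{[-A_n,A_n]^d}|m_n-g|^2d\mu\le\frac cn\Big(\sum_{Q\in\mathcal Q_j}V_n(Q)+\sum_{i\le n}Z_i+A_n^d+\rho_n^2H_{j,l}\Big).$$
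Since $j(h_n)\to\infty$, (3.4) and (3.12) show that $\rho_n^2H_{j,l}/n\to0$ a.s. and in mean. By Lemma 3.3 and the strong law, the right side has upper limit at most $c\tau$, both a.s. and in mean. The integral of $m^2$ outside $[-A_n,A_n]^d$ tends to zero, and $\tau$ is arbitrary. This proves (i) and (ii).

For necessity we show that, if a condition in (iii) fails, the error of some version does not tend to zero in probability for some admissible law.

*Second step: necessity of $A_n\to\infty$, $\beta_n\to\infty$ and $h_n\to0$.* If $\liminf A_n<\infty$ in Theorem 2.2, take $Y=1$ and let $X$ be a sufficiently distant constant. If $\liminf\beta_n<\infty$, take $X=0$ and let $Y$ be a sufficiently large constant.

Suppose that $h_n\ge h_0>0$ along a subsequence. Let $X$ be uniform on distinct points $0,x_1,\dots,x_{M+1}$ of the first coordinate axis within $S(0,rh_0)$, and let $Y=I_{\{X=0\}}$. Take the version that selects the exact minimizer with the shortest coefficient vector, and write $p=\hat p_0$. The function $t\mapsto\mathrm{RSS}_0(tp)$ is minimal on $[0,1]$ at $t=1$. Hence
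$$\sum_iK_ip(X_i)^2\le K(0)N[\{0\}]\,p(0). \tag{3.13}$$
By Lagrange interpolation, $\sum_{k=1}^{M+1}p(x_k)^2\ge\alpha p(0)^2$ for some $\alpha>0$ not depending on $p$. Almost surely $N[\{x_k\}]\ge N[\{0\}]/2>0$ for all $k$ and all large $n$. Along the subsequence, (3.13) then forces $p(0)\le(1+\alpha b/(2B))^{-1}<1=m(0)$.

*Third step: necessity of* (3.12). Take $A_n=1$ for Theorem 2.1. By the second step we may assume $\rho_n\to\infty$ and $h_n\to0$. The cube $[A_n/2,A_n]^d$ contains a grid of spacing $3Rh_n$ with $k_n\ge(A_n/(6Rh_n))^d$ points. If (3.12) fails, there is $\alpha>0$ such that $w_n=\alpha/\rho_n^2$ satisfies $w_n/k_n\le1/n$ for infinitely many $n$. As $w_n\to0$ and $k_n\to\infty$, we can choose $4\le n_1<n_2<\cdots$ among these with
$$\sum_sw_{n_s}\le1,\qquad\sum_{t>s}w_{n_t}\le\frac1{n_s},\qquad k_{n_s}\ge2\Big(1+\sum_{t<s}k_{n_t}\Big).$$
Let $\mu$ spread mass $w_{n_s}$ uniformly over the $s$-th grid, for every $s$, and put the remaining mass at the origin. Let $Y=0$. When all $K_i$ vanish, (1.1) imposes no restriction, and we choose
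$$\hat p_x(u)=\beta_n(u^{(1)}\cdots u^{(d)})^M .$$

Let $n=n_s$. The windows at the points of the $s$-th grid are disjoint. At least half of them contain neither the origin nor a point of an earlier grid. Each of these has mass at most $2/n$, so it contains no observation with probability at least $(1-2/n)^n\ge1/16$.

The proportion of grid points with an empty window thus has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64$. At such points the estimate is at least $2^{-Md}\rho_n$. So for every $s$ the error is at least $4^{-Md}\alpha/64$ with probability at least $1/64$. □

PROOF OF THEOREM 2.3. *First step: a pointwise inequality.* Let $n\ge2$ and $j=j(h)$. Let $x\in Q\in\mathcal Q_j$ lie outside the null set of Lemma 3.1, with $\sum_iK_i>0$. For $p_0\in\mathcal F_M$ put
$$v_i=Y_i-p_0(X_i),\qquad q=\tilde p_x-p_0,\qquad\bar q=\sum_iW_iq(X_i).$$
The normal equations of (1.4) read
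$$\sum_iK_iq(X_i)f(X_i)+\lambda a(q)^Ta(f)=\sum_iK_iv_if(X_i)-\lambda a(p_0)^Ta(f)\qquad(f\in\mathcal F_M).$$
The choice $f=1$ gives $\bar q=\sum_iW_iv_i$. The choice $f=q$ and the Cauchy–Schwarz inequality give
$$\sum_iK_iq(X_i)^2+\lambda\|a(q)\|^2\le\Pi_x(v)+\lambda\|a(p_0)\|^2 .$$
On the window, $q$ oscillates by at most $c\|a(q)\|$. So $|q-\bar q|_Q\le c\|a(q)\|$ by (3.1) and (3.2). Also $\sum_iK_i(q(X_i)-\bar q)^2\le\sum_iK_iq(X_i)^2$. Applying (3.6) to $q-\bar q$, we conclude that
$$|\tilde m_{n,h,\lambda}(x)-p_0(x)|^2\le2\Big(\sum_iW_iv_i\Big)^2+\frac{c\chi_Q(x)}n\Big(1+\frac{\Gamma(Q)}\lambda\Big)\big(\Pi_x(v)+\lambda\|a(p_0)\|^2\big). \tag{3.14}$$

*Second step: integration.* Let $p_0$ be the constant $g(x)$, so that $a(p_0)=0$. For small $h$, (3.11) gives
$$\Big(\sum_iW_iv_i\Big)^2\le\frac{\Pi_x(v)}{\sum_iK_i}\le\frac{3\Pi_x(\varepsilon)}{\sum_iK_i}+3\sum_iW_iZ_i .$$
The ratio $\Pi_x(\varepsilon)/\sum_iK_i$ is always at most $4L^2$. Outside $U_{n,j}$ it is at most $cV_n(Q)/(n\mu(Q))$. Points with $\sum_iK_i=0$ belong to $U_{n,j}$. Hence
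$$
\begin{aligned}
\|\tilde m_{n,h,\lambda}-g\|_\mu^2\le{}&(24L^2+\sup g^2)\,\mu(U_{n,j})+6\int\sum_iW_iZ_i\,d\mu\\
&+\frac cn\sum_{Q\in\mathcal Q_j}\Big(1+\frac{\Gamma(Q)}\lambda\Big)\big(V_n(Q)+Z[Q^*]\big).
\end{aligned}\tag{3.15}
$$

*Third step: sufficiency in* a). Suppose that $\lambda_n\ge\lambda_*>0$ for large $n$. By (3.4) and (3.5), letting first $n$ and then $l$ tend to infinity, $\mathbf E\mu(U_{n,j(h_n)})\to0$. Lemmas 3.2 a), 3.3 and 3.4, applied to (3.15), give
$$\limsup_n\mathbf E\|\tilde m_n-g\|_\mu^2\le c(1+1/\lambda_*)\tau .$$
Since $\|m-g\|_\mu^2\le\tau$ and $\tau$ is arbitrary, weak consistency follows.

*Fourth step: proof of* b). The index $j=j(h)$ lies between $j(h_n')$ and $j(h_n)$, where $j(h_n')\to\infty$ and $2^{j(h_n)d}/n\to0$. By (3.4) and (3.5), $\mu(U_{n,j})\to0$ a.s., uniformly in these $j$. Lemma 3.4 bounds the second term of (3.15) uniformly in $h$.

For large $n$, all admissible $(h,\lambda)$ satisfy $\lambda\ge1$ and $\log j\le2\lambda/\alpha$. Therefore
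$$1+\Gamma(Q)/\lambda\le1+8D^2/\alpha+\Gamma_+(Q).$$
Since $V_n(Q)\le4L^2N[Q^*]$, the contribution of $\Gamma_+$ to (3.15) tends to zero uniformly, by Lemma 3.2 b) for the mark $4L^2+Z$. Lemma 3.3 and the strong law handle the rest. So the supremum of (3.15) has upper limit at most $c(1+1/\alpha)\tau$ a.s. Let $\tau\to0$ along a sequence.

*Fifth step: necessity in* a). Inequality (3.13) also holds for the minimizer of (1.4), because the penalty only adds a nonnegative term on the left. Thus $h_n\to0$ is necessary. For $X$ uniform on $[0,1]^d$ and $Y=1$, empty windows give a mean error of at least $(1-(2Rh_n)^d)^n$ for large $n$. Thus $nh_n^d\to\infty$ is necessary.

To treat $\lambda_n$ we need an explicit formula. Suppose that the observations in the window at $x$ sit at two points: $z$, with response $y>0$ and total kernel weight $w>0$, and $z'$, with response $0$ and total kernel weight $w'>0$. Put $u=(z-x)/h$, $u'=(z'-x)/h$ and
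$$\Delta=\psi(u)-\psi(u'),\qquad\bar\psi=\frac{w\psi(u)+w'\psi(u')}{w+w'},\qquad\omega=\frac{ww'}{w+w'}.$$
Minimizing (1.4) over the intercept leaves $\omega(y-a^T\Delta)^2+\lambda\|a\|^2$. This is minimal at $a=\omega y\Delta/(\lambda+\omega\|\Delta\|^2)$, and the intercept is then $wy/(w+w')-a^T\bar\psi$. Hence
$$|\tilde m_{n,h,\lambda}(x)|\ge y\Big(\frac{\omega|\Delta^T\bar\psi|}{\lambda+\omega\|\Delta\|^2}-1\Big). \tag{3.16}$$

Let $e_1$ be the first unit vector. The balls $B_s=S(2^{-s}e_1,2^{-s-3})$, $s\ge1$, are disjoint and do not contain the origin. Suppose that $h_n\to0$ and $\liminf\lambda_n=0$. For each $s$ choose $n=n_s\ge2^{s+2}$ with $Rh_n\le2^{-s-3}$ and $\delta:=\sqrt{\lambda_n}\le2^{-s}r$. Put mass $1/n$ on each of
$$x=2^{-s}e_1,\qquad z=x+rh_ne_1,\qquad z'=x+(r-\delta)h_ne_1,$$
and let $m(z)=y=(2^{-s}n)^{1/2}$. Put the mass left over from all stages at the origin, let $m=0$ elsewhere, and let $Y=m(X)$. Then $\mathbf EY^2=1$.

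With probability tending to $e^{-3}$, the first $n_s$ observations hit $z$ and $z'$ once each and miss $x$. In that case $b/2\le\omega\le B/2$ and $\|\Delta\|\le c\delta$. All entries of $\Delta$ and $\bar\psi$ are nonnegative, and the monomial $u^{(1)}$ alone gives $\Delta^T\bar\psi\ge\delta r/2$. For large $s$, (3.16) gives $|\tilde m_n(x)|\ge y/(c\delta)$. The error is then at least $y^2/(cn\delta^2)\ge2^s/c$, so its mean is unbounded. □

*Remark 5.* Let $\hat p_x$ be an exact minimizer over $\mathcal F_M(\beta_n)$ that vanishes when $\sum_iK_i=0$. For large $n$ and $x\in[-A_n,A_n]^d$, the polynomial $q=\hat p_x-g(x)$ oscillates by at most $ch_n\rho_n$ on the window. If $\sum_iK_i>0$, this gives
$$q(x)^2\le2\sum_iW_iq(X_i)^2+ch_n^2\rho_n^2\le\frac{8\,\Pi_x(Y-g(x))}{\sum_iK_i}+ch_n^2\rho_n^2 .$$
The ratio was bounded in the second step above. So this version of $\bar m_n$ is weakly and strongly universally consistent if $A_n\to\infty$, $\beta_n\to\infty$, $h_n\rho_n\to0$ and $nh_n^d\to\infty$. These conditions follow from (1.3).

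PROOF OF THEOREM 2.4. Sufficiency is contained in Theorem 2.3 b). Suppose that $\liminf\lambda_n/\log\log n=0$. In each ball $B_s$ we arrange many configurations of the type (3.16) that share one point $z$. Each is unlikely to occur, but with high probability one of them does.

*First step: a direction.* Put $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$ and $\phi(\theta)=\|\psi(e(\theta))\|^2$. Then $\phi(0)=M$, whereas $\phi(\pi/4)=(2-2^{-M})^2-1$ is not an integer. So we can fix $\theta_0$ with $\phi'(\theta_0)\ne0$.

*Second step: the distribution.* Fix $s\ge1$. There are arbitrarily large integers $J$ with
$$\lambda_n\le\Lambda:=4^{-s}\log J\qquad\text{for all }n\le2^{J^2}.$$
To see this, take a large $n'$ with $\lambda_{n'}\le4^{-s-1}\log\log n'$, define $J$ by $2^{J^2}\le n'<2^{(J+1)^2}$, and use monotonicity. We choose such a $J=J_s\ge s$, large enough for all the requirements below.

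Let $n_0=0$, and for $j=1,\dots,J$ put
$$n_j=2^{jJ},\quad t_j=h_{n_j},\quad L_j=n_j/J^2,\quad\delta_j=\sqrt{\Lambda/L_j},\quad\theta_j=\theta_0+\delta_1+\dots+\delta_j .$$
As $J\to\infty$, the quantities $t_1$, $\delta_1$, $t_{j+1}/t_j$ and $\delta_{j+1}/\delta_j$ tend to zero. We require the two ratios to be less than $1/2$, as well as $\delta_1<1/2$ and $2t_1\le2^{-s-3}$. Define
$$z=2^{-s}e_1,\qquad x_j=z-t_je(\theta_j),\qquad z_j'=x_j+t_je(\theta_j-2\delta_j).$$
Give mass $J^{-2}$ to $z$ and to each $z_j'$, and mass $(\log J)/(4n_j)$ to $x_j$. For large $J$ the total is at most $2^{-s}$. Let $m(z)=y=2^{-s/2}J$.

Do this for every $s$. Put the remaining mass at the origin, let $m=0$ elsewhere, and let $Y=m(X)$. Then $X$ is bounded and $\mathbf EY^2=1$.

*Third step: the windows.* The window $S(x_i,t_i)$ lies in $S(z,2t_i)\subseteq B_s$. It contains $z$ and $z_i'$. It contains no $x_j$ with $j<i$, because $t_j>2t_i$. A direct calculation gives
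$$\|z_j'-x_i\|^2-t_i^2=4t_j\sin\delta_j\,\big(t_j\sin\delta_j+t_i\sin(\theta_j-\theta_i-\delta_j)\big).$$
For $i<j$ this is positive, since $0\le\theta_j-\theta_i-\delta_j<1$. For $i>j$ we have $|\theta_j-\theta_i-\delta_j|\le2\delta_j$ and $t_i\sin2\delta_j<t_j\sin\delta_j$, so it is again positive. Thus the window contains no atoms other than $z$, $z_i'$ and points $x_j$ with $j\ge i$.

*Fourth step: the sample.* Consider three events.

1. For every $j$, both $N_{n_j}[\{z\}]$ and $N_{n_j}[\{z_j'\}]$ lie in $[L_j/2,2L_j]$. By Chebyshev's inequality this fails with probability at most $8J^32^{-J}$.
2. For every $j$, the point $x_j$ is not among the first $n_{j-1}$ observations. This fails with probability at most $J2^{-J}\log J$.
3. For some $j$, the point $x_j$ is not among the observations with index in $(n_{j-1},n_j]$. These $J$ trials are independent. Each succeeds with probability at least $(1-(\log J)/(4n_j))^{n_j}\ge J^{-1/2}$. So this fails with probability at most $e^{-\sqrt J}$.

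For large $J$ all three occur with probability at least $1-2^{-s}$. For the index $j$ of the third event, the window at $x_j$ at time $n_j$ then contains observations only at $z$ and $z_j'$.

*Fifth step: the error.* Apply (3.16) with $u=e(\theta_j)$, $u'=e(\theta_j-2\delta_j)$, $L_j/4\le\omega\le L_j$ and $\lambda_{n_j}\le L_j\delta_j^2$. We have $\|\Delta\|\le c\delta_j$. As $J\to\infty$, $\Delta^T\bar\psi/\delta_j\to\phi'(\theta_0)$, uniformly in $j$ and in the weights. For large $J$ it follows that $|\tilde m_{n_j}(x_j)|\ge y/(c\delta_j)$. Therefore
$$\|\tilde m_{n_j}-m\|_\mu^2\ge\frac{\log J}{4n_j}\cdot\frac{y^2L_j}{c\Lambda}=\frac{2^s}{4c}.$$
By the Borel–Cantelli lemma this happens a.s. for all large $s$, at sample sizes of at least $2^{J_s}$. □

PROOF OF THEOREM 2.5. Here $j=j(h)\ge0$. In (3.14) let $p_0$ be the Taylor polynomial of $m$ of order $k$ at $x$, which belongs to $\mathcal F_M$. Then $p_0(x)=m(x)$ and $|m-p_0|\le cCh^s$ on the window. Moreover $\lambda\|a(p_0)\|^2\le c\lambda C^2h^2\le cC^2$.

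Given the $X_i$, the residuals $Y_i-m(X_i)$ are independent and centered, with variances at most $\sigma^2$. Hence
$$\mathbf E^X\Pi_x(v)\le c\big(\sigma^2+C^2h^{2s}N[Q^*]\big),\qquad\mathbf E^X\Big(\sum_iW_iv_i\Big)^2\le\sigma^2\max_iW_i+cC^2h^{2s}.$$
We have $\max_iW_i\le1$ everywhere, and $\max_iW_i\le c/(n\mu(Q))$ outside $U_{n,j}$. Points with $\sum_iK_i=0$ lie in $U_{n,j}$ and have squared error at most $C^2$. Integration gives
$$
\begin{aligned}
\mathbf E^X\|\tilde m_{n,h,\lambda}-m\|_\mu^2\le{}&cC^2h^{2s}+c(\sigma^2+C^2)\mu(U_{n,j})\\
&+\frac cn\sum_{Q\in\mathcal C_{j,1}}(1+\Gamma(Q))\big(\sigma^2+C^2+C^2h^{2s}N[Q^*]\big).
\end{aligned}
$$
The family $\mathcal C_{j,1}$ has at most $ch^{-d}$ members. Take expectations, using (3.4) and (3.5) with $l=1$ and Lemma 3.2 a) with the constant mark $1$. □

## Appendix

### A. Some standard results

**LEMMA A.1** (Ville's inequality). *A nonnegative supermartingale $(\xi_n)$ with $\xi_0=1$ satisfies $\mathbf P\{\sup_n\xi_n>t\}\le1/t$ for all $t>0$.*

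**LEMMA A.2** (Hoeffding's lemma; Boucheron *et al.* (2013), Lemma 2.2). *If $\xi$ is centered and takes values in an interval of length $2L$, then $\mathbf Ee^{t\xi}\le e^{t^2L^2/2}$ for all real $t$.*

**LEMMA A.3** (see Devroye *et al.* (1996), Chapter 13). *The closed balls of $\mathbb R^d$ have VC dimension $d+1$. They therefore pick out at most $(N+1)^{d+1}$ subsets from any $N$ points.*

**LEMMA A.4** (Györfi *et al.* (2002), Lemma 6.2). *There is a constant $\gamma_d$ such that for every probability measure $\mu$ on $\mathbb R^d$, every $z$ and every $t>0$,*
$$\mu\{x:\mu(S(x,\|x-z\|))\le t\}\le\gamma_dt .$$

We recall the argument, which allows atoms. Cover $\mathbb R^d$ by $\gamma_d$ cones with apex $z$ and angular diameter at most $\pi/3$. For $x$ in such a cone $C$ we have $C\cap S(z,\|x-z\|)\subseteq S(x,\|x-z\|)$. So the part of the above set that lies in $C$ is covered by nested sets $C\cap S(z,\|x-z\|)$, each of measure at most $t$.

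**LEMMA A.5** (Efron–Stein inequality; Boucheron *et al.* (2013), Theorem 3.1). *Let $F$ and $F^{(l)}$ be square integrable functions of finitely many independent variables, where $F^{(l)}$ does not depend on the $l$-th variable. Then $\mathbf{Var}F\le\sum_l\mathbf E(F-F^{(l)})^2$.*
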